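# OPTIMAL REGULARIZATION OF CONVEX PROGRAMS FROM FINITELY MANY INEXACT GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how accurately the normal solution of a convex program can be found when the gradients of the objective and of the penalty function are known with error δ. For problems with a prescribed error bound on a ball of an infinite-dimensional Hilbert space, and for small δ, we find the exact minimax error of methods that use finitely many gradient values. It is the root of one scalar equation, and a continuous conditional gradient method with accumulated gradients attains it within any tolerance. For power error bounds and penalties with exponents at least 2, and uniformly bounded gradients, we prove two further results. The regularized process of Jaćimović and Geary has a worse order in the worst case over feasible sets, whatever its parameters are. On a ball in dimension n, we determine the minimax error up to a constant factor for every number of gradient values exceeding a polynomial in n/δ.

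**Keywords:** Continuous methods, conditional gradient, optimal regularization, normal solution, oracle complexity.

## 1. INTRODUCTION

Our subject is the minimization problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0: g_i(u)\le 0,\ i=1,\dots,m\}. \tag{1.1}$$

Here $U_0$ is a closed convex set of finite diameter $D$ in a real Hilbert space $H$, and $U\ne\emptyset$. The functions $J,g_i$ are convex and continuously differentiable, with bounded gradients on $U_0$. An affine equation counts as two inequalities. We write $J_*$ for the optimal value, $U_*$ for the solution set, $u_*$ for the normal (least norm) solution, and $\rho$ for distance. Fix $p>1$ and let $P(u)=\sum_i (g_i(u))_+^p$, where $t_+=\max\{t,0\}$. The data are maps $J'_\delta,P'_\delta:U_0\to H$ with

$$\|J'_\delta(u)-J'(u)\|\le\delta,\qquad \|P'_\delta(u)-P'(u)\|\le\delta,\qquad u\in U_0. \tag{1.2}$$

Jaćimović and Geary [9] approximate $u_*$ by the process

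$$u'+\beta(t)u\in\beta(t)\Big(\varepsilon(t)\text{-}\operatorname*{Argmin}_{z\in U_0}\ \langle J'_\delta(u)+A(t)P'_\delta(u)+\alpha(t)u,\ z\rangle\Big), \tag{1.3}$$

stopped at a moment $t_\delta$. The set $\varepsilon$-Argmin consists of the points that minimize within $\varepsilon$. Their paper gives conditions for convergence as $\delta\to0$, and ends by asking which parameters make the resulting regularizing operator optimal. We answer this in the minimax sense, together with the wider question of the accuracy that any algorithm can guarantee.

**Definition 1.1.** Let $R>0$. Let $\psi\in C^1[0,\infty)$ be convex and positive on $(0,\infty)$, with $\psi(0)=\psi'(0)=0$. Let $\varphi\in C[0,\infty)\cap C^1(0,\infty)$ be concave, with $\varphi(0)=0$, and either identically zero or increasing to infinity. The class $\mathcal K$ consists of the problems (1.1) with $\|u_*\|\le R$ that satisfy the error bound

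$$\psi(\rho(u,U_*))\le J(u)-J_*+\varphi\big(P(u)^{1/p}\big),\qquad u\in U_0. \tag{1.4}$$

The class $\mathcal K^+$ is defined in the same way, with $\rho(u,U_*)$ replaced by $\langle u_*,u_*-u\rangle_+/R$.

Every problem (1.1) lies in some class $\mathcal K^+$ (Lemma 2.1).

**Definition 1.2.** A *finite method* evaluates $J'_\delta,P'_\delta$ at adaptively chosen points of $U_0$. For every pair of bounded maps it must stop after finitely many evaluations and return a point of $H$. It may be randomized, and its other computations, including those with $U_0$, are unrestricted. Its *error* on a class is the supremum of the expected distance from the output to $u_*$, over the class and over all data (1.2).

The main results are the following.

a) Let $e_\delta$ be the positive root of

$$\psi(e^2/R)=\delta e+\varphi\big((\delta e/p)^{1/p}\big). \tag{1.5}$$

Suppose that $\dim H=\infty$, $U_0=\{\|u\|\le 2R\}$ and $e_\delta\le R/2$. Then the infimum of the errors of finite methods is **exactly** $e_\delta$, both on $\mathcal K$ and on $\mathcal K^+$ (Theorem 3.1). A continuous conditional gradient method with explicit parameters guarantees this accuracy, within any tolerance, on every $U_0$ (Theorem 2.1).

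For b) and c) let $\psi(t)=\mu t^r$ and $\varphi(t)=\lambda t$, with $r,p\ge2$, and let the gradients obey a fixed, sufficiently large bound. Put $\kappa=r$ if $\lambda=0$ and $\kappa=rp$ if $\lambda>0$. Then $e_\delta\asymp\delta^{1/(2\kappa-1)}$ for $\delta\le1$.

b) The best order that (1.3) can guarantee uniformly over sets $U_0$ in a fixed ball is only $\delta^{1/(2\kappa)}$. We give parameters that achieve it (Theorem 4.1).

c) On the ball $\{\|u\|\le2R\}$ of $\mathbb R^n$, $n\ge2$, the minimax error with $N\ge(n/\delta)^C$ evaluations has the order

$$\min\Big\{\delta^{\frac1{2\kappa-1}},\ \Big(\delta\Big(1+\frac n{\ln N}\Big)\Big)^{\frac1{2\kappa-2}}\Big\}, \tag{1.6}$$

with constants independent of $\delta,n,N$ (Theorem 5.1).

Exactly optimal methods are classical for linear ill-posed equations [13], [17]. For monotone equations without constraints, the upper estimate $O(\delta^{1/(2r-1)})$ is known under a variational source condition of the type defining $\mathcal K^+$ [8]. Our Lemma 2.2 sharpens that argument and includes an inexact penalty. Error estimates for iteratively regularized gradient and conditional gradient methods appear in [10] and [6]. Lower bounds on the sensitivity of gradient methods to inexact gradients are given in [1].

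Our lower bounds use the idea of a hidden direction from [15]. The work closest to c) concerns approximately convex functions, for which algorithms are given in [2], [4] and lower bounds in [16]. There the error affects function values, and the goal is a small value rather than a particular minimizer. To our knowledge, a), b) and c) are new.

## 2. A CONDITIONAL GRADIENT METHOD AND ITS ACCURACY

We first check that the classes cover all problems (1.1).

**Lemma 2.1.** *We have $\mathcal K\subseteq\mathcal K^+$. Every problem (1.1) belongs to $\mathcal K^+$ for some $\psi,\varphi,R$.*

**Proof:** For $z\in U_*$ we have $\langle u_*,z-u_*\rangle\ge0$. Hence $\langle u_*,u_*-u\rangle\le R\|z-u\|$, which gives the inclusion.

Now take any problem and any $R>\|u_*\|$. The set $U_0$ is weakly compact, and $J,P$ are weakly lower semicontinuous. So the bounded function $\sup\{J_*-J(u):P(u)^{1/p}\le t\}$ tends to $0$ with $t$. Let $\varphi_0$ be its least concave majorant, and put $\varphi(t)=t+2\int_0^1\varphi_0(st)\,ds$. Since $\varphi(t)\ge t+\varphi_0(t)$, the right-hand side $\Delta(u)$ of (1.4) is at least $P(u)^{1/p}$.

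If $\Delta(u_k)\to0$, all weak cluster points of $(u_k)$ therefore lie in $U_*$, and $\langle u_*,u_*-u_k\rangle_+\to0$. Thus the nondecreasing function

$$\psi_0(d)=\min\big\{1,\ \inf\{\Delta(u):\langle u_*,u_*-u\rangle\ge Rd\}\big\}$$

is positive for $d>0$. We can take $\psi(d)=(1+D)^{-2}\int_0^d(d-s)\psi_0(s)\,ds$. ∎

Introduce the concave functions

$$\Phi(t)=\varphi(t^{1/p}),\qquad \omega(x)=\delta x+\Phi(\delta x/p).$$

The ratio $\psi(x^2/R)/x$ increases strictly from $0$ to $\infty$, while $\omega(x)/x$ is positive and nonincreasing. So (1.5) has a unique positive root, and for $x>0$ the inequality $\psi(x^2/R)<\omega(x)$ holds exactly when $x<e_\delta$. It follows that $e_\delta\to0$ as $\delta\to0$.

For constants $A,\alpha$ put $\tilde T'(u)=J'_\delta(u)+AP'_\delta(u)+\alpha u$.

**Lemma 2.2.** *Let the problem belong to $\mathcal K^+$, let (1.2) hold, and let*

$$x>0,\qquad A=\frac1p\,\Phi'(\delta x/p),\qquad \alpha\ge\omega(x)/x^2. \tag{2.1}$$

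*Then there is $\alpha_1\ge\alpha/2$ such that*

$$\langle\tilde T'(u),u-u_*\rangle\ge\alpha_1\big(\|u-u_*\|^2-x^2\big)-b,\qquad u\in U_0, \tag{2.2}$$

*where $b=\omega(x)-\alpha x^2+\sup_{d\ge0}(\alpha Rd-\psi(d))$.*

**Proof:** Put $\xi=\|u-u_*\|$, $d=\langle u_*,u_*-u\rangle_+/R$ and $\sigma=(1+A)\delta=\omega'(x)$. Convexity gives $\langle g_i'(u),u-u_*\rangle\ge g_i(u)$, and hence $\langle P'(u),u-u_*\rangle\ge pP(u)$. Therefore

$$\langle\tilde T'(u),u-u_*\rangle\ge J(u)-J_*+pAP(u)-\sigma\xi+\alpha\xi^2-\alpha Rd.$$

Concavity of $\Phi$ yields $pAP(u)\ge\Phi(P(u))-\Phi(\delta x/p)+A\delta x$. By the definition of $\mathcal K^+$, the right-hand side above is then at least

$$\psi(d)-\alpha Rd-\omega(x)-\sigma(\xi-x)+\alpha\xi^2.$$

Since $\xi-x\le(\xi^2-x^2)/(2x)$, we get (2.2) with $\alpha_1=\alpha-\sigma/(2x)$. Finally, $\sigma x\le\omega(x)\le\alpha x^2$, so $\alpha_1\ge\alpha/2$. ∎

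To use (2.2), we let the data enter the linear subproblem through their integral. Fix $u_0\in U_0$ and an integer $N\ge1$, put $\tau=N^{-1/3}$, and consider

$$\begin{aligned}
&u'(t)+u(t)\in\operatorname{Argmin}\{\langle u(t)-u_0+y(t),z\rangle: z\in U_0\},\qquad u(0)=u_0,\\
&y'(t)=\tau\,\tilde T'(u_k)\quad\text{for } k\tau<t<(k+1)\tau,\qquad y(0)=0,
\end{aligned} \tag{2.3}$$

where $u_k=u(k\tau)$ and $0\le k<N$. This is a continuous relative of the online conditional gradient method [7]. Define

$$\bar u=\frac1N\sum_{k<N}u_k,\qquad \Gamma_N=\max_{z\in U_0}\frac1N\sum_{k<N}\langle\tilde T'(u_k),u_k-z\rangle.$$

The number $\Gamma_N$ is found by one linear minimization. It serves as an accuracy certificate, as in [14].

**Lemma 2.3.** *Let $\tilde T':U_0\to H$ be any map with $\|\tilde T'\|\le L$. Then (2.3) has a unique Lipschitz solution, $u(t)\in U_0$, and $\Gamma_N\le\frac12(D+L)^2N^{-1/3}$.*

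**Proof:** Put $q=u-u_0+y$ and $S(q)=\max_{z\in U_0}\langle -q,z\rangle$. The Argmin in (2.3) is $-\partial S(q)$, so the inclusion becomes

$$q'+\partial S(q)+q\ni y+y'-u_0.$$

On each successive interval the right-hand side is a known affine function of $t$. An inclusion with such a right-hand side and an everywhere defined maximal monotone operator has a unique Lipschitz solution [5, Ch. III]. With $v=u'+u\in U_0$, the point $u(t)$ is a weighted average of $u_0$ and of the values of $v$. Hence $u(t)\in U_0$ and $\|u'\|\le D$.

For $z\in U_0$ let $W=S(q)+\langle q,z\rangle+\frac12\|u-z\|^2$. Then $W\ge0$ and $W(0)\le D^2/2$. Because $-v\in\partial S(q)$, we have $\frac d{dt}S(q)=-\langle v,q'\rangle$ almost everywhere. On the $k$-th interval,

$$\begin{aligned}
W'&=\langle z-v,\ v-u+\tau\tilde T'(u_k)\rangle+\langle u-z,v-u\rangle\\
&=-\|v-u\|^2+\tau\langle\tilde T'(u_k),(z-u_k)+(u_k-u)+(u-v)\rangle\\
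&\le\tau\langle\tilde T'(u_k),z-u_k\rangle+\tau^2(LD+L^2/4).
\end{aligned}$$

Integration over $[0,N\tau]$ gives $\Gamma_N\le D^2/(2N\tau^2)+\tau(LD+L^2/4)$, which implies the claim. ∎

Given a tolerance $\nu>0$, we run (2.3) for $N=1,2,4,\dots$ and return $\bar u$ as soon as

$$\Gamma_N\le\alpha\nu/2. \tag{2.4}$$

By Lemma 2.3 this is a finite method. It uses at most $4\max\{1,(D+L)^6(\alpha\nu)^{-3}\}$ evaluations and needs no knowledge of $L$.

**Theorem 2.1.** *Suppose that*

*a) the problem (1.1) belongs to $\mathcal K^+$ and the data satisfy (1.2);*

*b) the parameters are $A=\frac1p\Phi'(\delta e_\delta/p)$ and $\alpha=\frac1R\psi'(e_\delta^2/R)$.*

*Then the output of (2.3), (2.4) satisfies $\|\bar u-u_*\|^2\le e_\delta^2+\nu$.*

**Proof:** Take any parameters satisfying (2.1) and average (2.2) over the points $u_k$. By convexity of the squared norm and (2.4),

$$\|\bar u-u_*\|^2\le x^2+\nu+2b_+/\alpha. \tag{2.5}$$

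Now let $x=e_\delta$ and $d_0=x^2/R$. Then $\alpha x^2=\psi'(d_0)d_0\ge\psi(d_0)=\omega(x)$, so (2.1) holds. The supremum in the definition of $b$ is attained at $d_0$. Hence $b=\omega(x)-\psi(d_0)=0$. ∎

## 3. OPTIMALITY OF THE METHOD

In this section $U_0=\{\|u\|\le2R\}$. Fix a unit vector $a$ and a number $0<e\le R/2$. Put

$$d=e^2/R,\qquad y_0=\sqrt{R^2-e^2},\qquad y_1=R^2/y_0.$$

For a unit vector $w\perp a$, and also for $w=0$, define

$$Q_w=\{ya+sw:\ y_0\le y\le y_1,\ 0\le s\le e\},\qquad \ell_w(u)=R-\langle u,y_0a+ew\rangle/R.$$

Let $\|w\|=1$. Then $Q_w$ is a rectangle in $U_0$, and $\ell_w$ has a gradient of norm $1$. The function $\ell_w$ vanishes on a diagonal of $Q_w$, and its maximum on $Q_w$ is $d$. The point of least norm in the triangle $Z_w=Q_w\cap\{\ell_w\le0\}$ is $y_0a+ew$, of norm $R$.

The next lemma builds functions that vanish on $Z_w$ but conceal $w$ near the hyperplane $w^\perp$.

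**Lemma 3.1.** *Let $\chi$ have the properties required of $\psi$ in Definition 1.1. Let $k\ge1$ and $k\chi(d)^k<\delta e$. Then there are nonnegative convex $C^1$ functions $F_0,F_w$, with bounded gradients on $U_0$, and a number $\tau>0$, such that for every unit vector $w\perp a$:*

*a) $F_w=0$ on $Z_w$, and $F_w(u)\ge\chi(\rho(u,Z_w))$ on $U_0$;*

*b) $\|(F_w^k)'(u)-(F_0^k)'(u)\|\le\delta$ whenever $u\in U_0$ and $|\langle u,w\rangle|\le\tau$.*

**Proof:** By continuity, we can choose $\theta>0$ and $c>\chi((1+\theta)d)/d$ so that

$$\delta_1:=k\,(c(1+\theta)d)^k/e<\delta.$$

For $K\ge1+\theta$ let

$$\tilde\chi(t)=\int_0^{t_+}\min\{K\chi'((1+\theta)s),c\}\,ds.$$

This is a convex $C^1$ function with $0\le\tilde\chi'\le c$. For large $K$,

$$\tilde\chi(t)\ge\chi((1+\theta)t),\qquad 0\le t\le d. \tag{3.1}$$

Indeed, (3.1) holds as long as the first term gives the minimum. Afterwards $\tilde\chi$ is affine and $\chi$ is convex, so it suffices to check $t=d$. There $\tilde\chi(d)\to cd$ as $K\to\infty$.

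With $M\ge2+2/\theta$ to be chosen, define

$$X=\tilde\chi(\ell_w(u)),\qquad Y=\chi(M\rho(u,Q_w)),\qquad F_w=(X^{k+1}+Y^{k+1})^{1/(k+1)}.$$

The functions $X,Y$ are nonnegative, convex and $C^1$, and their gradients vanish at their zeros. Hence $F_w$ is convex and $C^1$. It vanishes on $Z_w$.

Let $\tilde u$ be the projection of $u$ on $Q_w$, and put $s=\|u-\tilde u\|$ and $t=\min\{d,\ell_w(u)_+\}$. Every point of a right triangle projects onto its hypotenuse, so $\rho(\tilde u,Z_w)=\ell_w(\tilde u)_+\le t+s$. Thus

$$\rho(u,Z_w)\le t+2s\le\max\{(1+\theta)t,\ Ms\},$$

and a) follows from (3.1).

For b), first let $u\perp w$. Then $\ell_w(u)=\ell_0(u)$, and $u$ has the same projection on $Q_w$ as on $Q_0$. So $X,Y,Y'$ are the same for $w$ as for $0$. If $F_w(u)=0$, both gradients in b) vanish. Otherwise we use $(F_w^k)'=k(X^kX'+Y^kY')/F_w$ and $\|\ell_w'-\ell_0'\|=d/e$, which give

$$\|(F_w^k)'(u)-(F_0^k)'(u)\|\le\frac{kcd}{e}\cdot\frac{X^k}{F_w}. \tag{3.2}$$

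If $\ell_w(u)\le(1+\theta)d$, then $X^k/F_w\le(c(1+\theta)d)^{k-1}$, and (3.2) is at most $\delta_1$. In the opposite case $\rho(u,Q_w)\ge\theta d$, so $F_w\ge\chi(M\theta d)$, while $X\le3cR$. For large $M$, (3.2) is again at most $\delta_1$.

For general $u$, the left-hand side of (3.2) depends only on $\langle u,a\rangle$, $\langle u,w\rangle$ and $\|u\|$. Uniform continuity on a three-dimensional ball now provides a number $\tau$ independent of $w$. ∎

**Theorem 3.1.** *Let $\dim H=\infty$, $U_0=\{\|u\|\le2R\}$ and $e_\delta\le R/2$. On each of the classes $\mathcal K$ and $\mathcal K^+$, the infimum of the errors of all finite methods equals $e_\delta$.*

**Proof:** By Theorem 2.1 and Lemma 2.1, only the lower bound on $\mathcal K$ remains. Take $0<e<e_\delta$, so that $\psi(d)<\omega(e)$. Put $\gamma=\delta e/\omega(e)$.

Apply Lemma 3.1 with $\chi=\gamma\psi$ and $k=1$, and call the resulting functions $J_w$. If $\varphi\not\equiv0$, apply it again with $\chi=\varphi^{-1}\circ((1-\gamma)\psi)$ and $k=p$, and call the functions $g_w$. This is allowed because $\varphi^{-1}$ is convex and $C^1$ on $[0,\infty)$, and $(1-\gamma)\psi(d)<\Phi(\delta e/p)$. If $\varphi\equiv0$, then $\gamma=1$ and we put $g_w=0$. In both cases let $P_w=g_w^p$.

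The problem with objective $J_w$ and constraint $g_w\le0$ has optimal value $0$ and solution set $Z_w$. Also $J_w+\varphi(g_w)\ge\psi(\rho(\cdot,Z_w))$, so the problem belongs to $\mathcal K$. Let $\Pi$ be the projection on the ball $\{\|z\|\le\delta\}$, and supply the data

$$J'_\delta=J_w'+\Pi(J_0'-J_w'),\qquad P'_\delta=P_w'+\Pi(P_0'-P_w'). \tag{3.3}$$

They satisfy (1.2), and they coincide with $J_0',P_0'$ where $|\langle u,w\rangle|\le\tau$.

Run a finite method on the maps $J_0',P_0'$. It evaluates them at finitely many points and returns a point $\hat u$. Let $(w_j)$ be an orthonormal sequence in $a^\perp$. It tends weakly to zero. So, for each outcome of the random choices and all large $j$, the run on the data (3.3) with $w=w_j$ is identical to this run. Moreover,

$$\|\hat u-(y_0a+ew_j)\|\ge e-\langle\hat u,w_j\rangle\to e.$$

By Fatou's lemma the error of the method is at least $e$. It remains to let $e\uparrow e_\delta$. ∎

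For example, if $\psi(t)=\mu t^2$ and $\varphi\equiv0$, the minimax error in Theorem 3.1 is $(R^2\delta/\mu)^{1/3}$.

## 4. THE BEST PARAMETERS FOR THE ORIGINAL PROCESS

In Sections 4 and 5 we scale so that $R=1$, and assume

$$\psi(t)=\mu t^r,\quad \varphi(t)=\lambda t,\quad \mu>0,\quad\lambda\ge0,\quad r,p\ge2,\quad 0<\delta\le1,\quad U_0\subseteq\{\|u\|\le2\}. \tag{4.1}$$

Recall that $\kappa=r$ if $\lambda=0$, and $\kappa=rp$ otherwise. The class $\mathcal K_G$ consists of the problems in $\mathcal K$ with $\|J'\|,\|P'\|\le G$. Here $G$ is fixed and sufficiently large in terms of $r,p,\mu,\lambda$. Positive constants $c,C,C_i$ depend only on $r,p,\mu,\lambda,G$.

For $0<d\le1$ consider the Tikhonov function

$$T=J+AP+\frac\alpha2\|\cdot\|^2,\qquad \alpha=d^{r-1},\qquad A=\begin{cases}d^{r-\kappa},&\lambda>0,\\ 0,&\lambda=0.\end{cases} \tag{4.2}$$

Write $\rho=\rho(u,U_*)$. Young's inequality gives $\lambda P^{1/p}\le AP+Cd^r$ and $2\alpha\rho\le\mu\rho^r+Cd^r$. Also $\langle u_*,u-u_*\rangle\ge-\rho$. Together with (1.4), these imply

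$$T(u)-T(u_*)\ge d^{r-1}\Big(\rho(u,U_*)+\frac12\|u-u_*\|^2\Big)-C_1d^r. \tag{4.3}$$

Our examples will all have one form. Let $h_i\ge0$ be convex functions with $h_i^r\in C^1$. Suppose their common zero set $Z$ in $U_0$ satisfies $\rho(u,Z)\le6\max_i h_i(u)$ on $U_0$. The problem *generated by the $h_i$* is defined as follows:

- if $\lambda=0$, take $J=6^r\mu\sum h_i^r$ and no constraints;
- if $\lambda>0$, take $J=0$ and $g_i=6^r\mu h_i^r/\lambda$.

It satisfies (1.4) with $U_*=Z$. One of the functions $J,P$ is zero, and the other equals $C_0\sum h_i^\kappa$.

**Theorem 4.1.** *Assume (4.1).*

*a) In (1.3) take $\alpha(t),A(t)$ from (4.2) with $d=(1+t)^{-1/\kappa}$. Take $\beta=1$, $\varepsilon(t)=d^r$ and $t_\delta=1/\delta-1$. Then for every problem in $\mathcal K_G$, all data (1.2) and every trajectory,*

$$\|u(t_\delta)-u_*\|\le C\delta^{1/(2\kappa)}.$$

*b) For each $\delta$ there are a set $U_0\subset\mathbb R^4$ and two problems in $\mathcal K_G$ with the following property. Choose any continuous functions $\beta>0$ and $\alpha,A,\varepsilon\ge0$, any initial point in $U_0$, and any moment $t_\delta$. Then one of the problems has data (1.2) and a trajectory of (1.3) with*

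$$\|u(t_\delta)-u_*\|\ge c\,\delta^{1/(2\kappa)}.$$

**Proof:** a) Let $a(t)=T(u(t))-T(u_*)$, with $T$ taken at time $t$, and let $v=u+u'$. By (1.2) and (1.3), $\langle T'(u),v-u_*\rangle\le\varepsilon+(1+A)\delta D$. Convexity gives $\langle T'(u),u_*-u\rangle\le-a$. Hence

$$a'+a\le\varepsilon+(1+A)\delta D+C(A'+|\alpha'|).$$

For $t\le t_\delta$ we have $\delta\le d^\kappa$ and $A',|\alpha'|\le d^r$. So the right-hand side is at most $Cd^r=C(1+t)^{-r/\kappa}$. Since $a(0)\le C$, integration yields $a(t)\le Cd^r$. By (4.3), $\|u(t_\delta)-u_*\|^2\le Cd(t_\delta)=C\delta^{1/\kappa}$.

b) We use the error to keep the linear minimizer on a circle that carries no information about $u_*$. Take $e=c\delta^{1/(2\kappa)}$, with $c$ so small that $e\le1/4$ and $6C_0\kappa e^{2\kappa}<\delta$. Write $u=(x,\zeta)$, where $x=(y,s)\in\mathbb R^2$ and $\zeta\in\mathbb C$. Let $S$ be the triangle with vertices $x_0=(\frac12,0)$ and $x_0+(2e^2,\pm e)$. Put

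$$U_0=\operatorname{conv}\big((S\times\{0\})\cup(\{x_0\}\times\{|\zeta|\le1\})\big),\qquad l^\pm(x)=e^2+\tfrac12-y\mp es.$$

Checking the vertices shows that, for $x,\tilde x\in S$,

$$\langle x,\tilde x-x_0\rangle\ge0,\qquad -2e^2\le l^\pm(x)\le e^2=l^\pm(x_0). \tag{4.4}$$

Consider the two problems generated by $h_1=|\zeta|$ and $h_2=(l^\pm)_+$. Since $l^\pm\le0$ on the top edge of $S$, increasing $y$ by $h_2$ and setting $\zeta=0$ gives a solution. Hence $\rho(u,U_*)\le h_1+h_2$. The solution set is the triangle spanned by the top edge and the point $(\frac12+\frac23e^2,\pm\frac e3)$. This point has positive inner product with both edges leaving it, so it is the normal solution. The two normal solutions are therefore $2e/3$ apart.

Choose $\rho_0\in(0,1)$ with $(\alpha+(1+A)C_0\kappa)\rho_0\le\delta/2$ on $[0,t_\delta]$. Let $\theta$ be a Lipschitz function equal to $\pi$ on $[0,\rho_0/2]$ and to $\pi/2$ on $[\rho_0,\infty)$. Add to both gradients the error

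$$\big(0,\ \delta\exp(i\theta(|\zeta|))\,\zeta/|\zeta|\big),$$

where $\zeta/|\zeta|$ means $1$ at $\zeta=0$. With $\sigma=(1+A)\delta$, the $\zeta$-component of the vector in (1.3) is

$$B(t,\zeta)=b\zeta+\sigma\exp(i\theta(|\zeta|))\,\zeta/|\zeta|,\qquad 0\le b=b(t,|\zeta|)\le\alpha+(1+A)C_0\kappa.$$

We have $|B|\ge\sigma/2$. For $|\zeta|\le\rho_0$ this follows from the choice of $\rho_0$, and otherwise the two summands are orthogonal.

Compare the values of the linear function in (1.3) with its value at $(x_0,0)$. By (4.4), on $S\times\{0\}$ it can be lower by at most $3(1+A)C_0\kappa e^{2\kappa}<\sigma/2$. At $(x_0,-B/|B|)$ it is lower by $|B|$. So the latter point is the exact minimizer, and the system

$$x'=\beta(x_0-x),\qquad \zeta'=-\beta(\zeta+B/|B|)$$

defines a trajectory of (1.3). Its right-hand side is locally Lipschitz for $\zeta\ne0$. Near $\zeta=0$ the motion is radial and outward, along the positive real axis if $\zeta(0)=0$. The trajectory therefore exists on $[0,t_\delta]$. It is the same for both problems, so for one of them the error is at least $e/3$. ∎

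Thus no choice of parameters in (1.3) guarantees, on every $U_0$, the order $\delta^{1/(2\kappa-1)}$ of the method (2.3).

## 5. ACCURACY, DIMENSION AND THE NUMBER OF EVALUATIONS

Now let $U_0=\{u\in\mathbb R^n:\|u\|\le2\}$, $n\ge2$, and assume (4.1). Denote by $E(\delta,n,N)$ the infimum of the errors on $\mathcal K_G$ of methods that make at most $N$ evaluations. We need one lemma for the lower bound and two for the upper bound.

**Lemma 5.1.** *Let $0<\tau\le1$ and $0<e\le\tau/8$. There are problems in $\mathcal K_G$, indexed by unit vectors $w\in\mathbb R^{n-1}$, and bounded maps $J_0',P_0'$ independent of $w$, such that:*

*a) the normal solutions for $w$ and $-w$ are at least $e/4$ apart;*

*b) at every point $u=(y,x)\in U_0\subset\mathbb R\times\mathbb R^{n-1}$ of the cone $|\langle x,w\rangle|\le\tau\|x\|$,*

$$\|J_w'(u)-J_0'(u)\|+\|P_w'(u)-P_0'(u)\|\le Ce^{2\kappa-2}(e+\tau^2).$$

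**Proof:** Put $d=e^2$ and $b_0=0$, and let

$$b_1(\xi)=\big(e\langle\xi,w\rangle+d-\tfrac12\tau^2\|\xi\|^2\big)_+,\qquad b_2(\xi)=\big(e\langle\xi,w\rangle-d-\tfrac12\tau^2\|\xi\|^2\big)_+,$$

$$f_j(x)=\max_{\|\xi\|\le1}\big[\langle\xi,x\rangle-\tau^2\|\xi\|^2-b_j(\xi)\big],\qquad j=0,1,2.$$

Each expression in square brackets is strongly concave in $\xi$. So $f_j$ is convex and $C^1$, and $f_j'(x)$ is the maximizer. Clearly $-d\le f_1\le f_2\le\min\{f_0,f_1+2d\}$. We claim that on the cone

$$f_2=f_0,\qquad f_2'=f_0',\qquad f_0-f_1\le16\tau^2d,\qquad \|f_1'-f_0'\|\le4e. \tag{5.1}$$

The vector $\xi_0=f_0'(x)$ is a multiple of $x$, so $|\langle\xi_0,w\rangle|\le\tau\|\xi_0\|$. This implies $b_2(\xi_0)=0$, which gives the first two relations. If $b_1(\xi_0)=0$, the other two follow in the same way.

If $b_1(\xi_0)>0$, then $\tau\|\xi_0\|<3e$ and $-e<\langle\xi_0,w\rangle<3e$. In particular $\|\xi_0\|<3/8$, so $x=2\tau^2\xi_0$. The expression maximized in $f_1$ then equals

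$$f_0(x)-\tau^2\|\xi-\xi_0\|^2-b_1(\xi).$$

Changing the $w$-coordinate of $\xi_0$ to $-e$ gives a point of the unit ball, within $4e$ of $\xi_0$, at which $b_1=0$. This proves (5.1).

Next we combine $f_1$ and $f_2$ so that $f_1$ acts only near the solution set. Let

$$t_j(u)=\tfrac12-y+f_j(x),\qquad \Xi(a,b)=\max\{a,b\}+\tfrac14(1-|a-b|)_+^2.$$

The function $\Xi$ is convex and nondecreasing in each variable, and it has a Lipschitz gradient. Define the convex functions

$$L_w=d\,\Xi(t_1/d,\ 2t_2/d-6),\qquad L_0=d\,\Xi(t_0/d,\ 2t_0/d-6).$$

We have $L_w\ge t_1$, with equality where $t_1\le0$. Since $t_1(1,0)\le-1/2$, moving from $u$ towards $(1,0)$ shows that

$$\rho(u,\ U_0\cap\{t_1\le0\})\le6\,t_1(u)_+.$$

Take the problem generated by $h=(L_w)_+$. Define $J_0,P_0$ from $(L_0)_+$ by the same formulas. The values and gradients of $L_w,L_0$ on $U_0$ are bounded by an absolute constant, so the gradient bound $G$ holds.

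On the cone, where $t_1\ge7d$, the functions $L_w,L_0$ have equal values and gradients. On the rest of the cone both are at most $13d$. There, by (5.1), their values differ by at most $16\tau^2d$ and their gradients by at most $C(e+\tau^2)$. Since $\kappa\ge2$, assertion b) follows.

The point $(\frac12,0)$ is a solution. Thus $u_*=(y_*,x_*)$ has norm at most $1/2$, and $y_*\ge\frac12-d\ge\frac14$. Its optimality condition is $x_*=-y_*\xi_*$, where $\xi_*=f_1'(x_*)$.

Suppose $\|\xi_*\|<e/2$. Then $b_1>0$ near $\xi_*$, and stationarity in the definition of $f_1$ gives $x_*=\tau^2\xi_*+ew$. Hence $e=(y_*+\tau^2)\|\xi_*\|<3e/4$, a contradiction. So $\|x_*\|\ge e/8$. Replacing $w$ by $-w$ replaces $x_*$ by $-x_*$, which proves a). ∎

For the upper bound, we first turn inexact gradients into function values whose error is small near the solution set.

**Lemma 5.2.** *Let $F$ be a convex $C^1$ function on $U_0$ with $\min F=0$, $\|F'\|\le G$ and zero set $Z$. Let $\delta\le d\le1$. For each $u\in U_0$, at most $C\delta^{-3}$ evaluations of a $\delta$-approximation to $F'$ suffice to compute, deterministically, a number $\hat F(u)$ with*

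$$|\hat F(u)-F(u)|\le14\,\delta\,(\rho(u,Z)+d).$$

**Proof:** Let $k=\lceil(G+1)^2/\delta^2\rceil$. Let $t$ run through $d,2d,4d,\dots$ until it first exceeds $4$. For each $t$, make $k$ projected gradient steps on $U_0\cap\{z:\|z-u\|\le t\}$. Start at $u$, and use the inexact gradient with step size $t/((G+1)\sqrt k)$.

Telescoping the squared distances to a minimizer shows that the average $z_t$ of the iterates minimizes $F$ on this set within

$$t(G+1)/\sqrt k+2\delta t\le3\delta t.$$

The derivative of $F$ along $[z_t,u]$ is monotone. So a Riemann sum $I_t$ with $k$ inexact values approximates $F(u)-F(z_t)$ within $\delta t+2Gt/k\le2\delta t$.

Put $\hat F(u)=\max_t(I_t-2\delta t)$. Each term is at most $F(u)$. A term with $t\ge\rho(u,Z)$ is at least $F(u)-7\delta t$, and the least such $t$ is at most $2(\rho(u,Z)+d)$. ∎

Next we minimize a convex function known with *relative* error. We use a random walk, as in [2], [4], and estimate a hitting time by a restricted Cheeger constant, as in [18]. The stationary weight is a negative power of the function. A relative error then distorts the weight by a factor that is bounded uniformly on the whole domain.

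**Lemma 5.3.** *Let $V\ge1$ be convex on $\mathbb R^n$, with subgradients of norm at most $K$ on $Q=[-2,2]^n$, where $K\ge2$. Let $|\hat V-V|\le\eta V$ on $Q$, where $\eta\le1/2$. Then a random walk using $(nK)^C\exp(24n\eta)$ values of $\hat V$ visits the set $\{V\le4\min_QV\}$ with probability at least $1-1/K$.*

**Proof:** Let $h=1/\lceil128nK^2\rceil$ and $X=h\mathbb Z^n\cap Q$. On $X$ put $\pi=V^{-4n}$ and $\hat\pi=\hat V^{-4n}$, and let $\pi=0$ outside $X$. The walk starts at $0$. From $x$ it moves to each lattice neighbour $y\in X$ with probability $\frac1{4n}\min\{1,\hat\pi(y)/\hat\pi(x)\}$, and otherwise it stays. It is reversible with respect to $\hat\pi$, with edge weights

$$q_{xy}=\tfrac1{4n}\min\{\hat\pi(x),\hat\pi(y)\}.$$

Let $\Omega=\{x\in X:V(x)>4\min_QV\}$. Let $z\in X$ be nearest to a minimizer of $V$ on $Q$, so that $V(z)\le2\min_QV$. For $x\in X$ write

$$k_i=|x_i-z_i|/h\le4/h,\qquad x^i=x+h\operatorname{sign}(x_i-z_i)\,\mathbf e_i,$$

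where $\mathbf e_i$ is the $i$-th coordinate vector.

Fix $x\in\Omega$ and $\xi\in\partial V(x)$, and put $a_i=\langle\xi,x^i-x\rangle/V(x)$. Then $|a_i|\le1/(16n)$, and

$$\sum_ik_ia_i=\frac{\langle\xi,x-z\rangle}{V(x)}\ge\frac12,\qquad \sum_ik_ia_i^2\le4hK^2\le\frac1{32n}.$$

Convexity and Taylor's formula give

$$\pi(x^i)/\pi(x)\le(1+a_i)^{-4n}\le1-4na_i+16n^2a_i^2.$$

Therefore

$$\sum_ik_i\big(\pi(x)-\pi(x^i)\big)\ge\tfrac32n\,\pi(x),\qquad x\in\Omega. \tag{5.2}$$

Let $S\subseteq\Omega$ and $g=\pi1_S$. Summation by parts along the coordinate lines gives

$$\sum_{x\in X}\sum_ik_i\big(g(x)-g(x^i)\big)=\sum_{x\in X}g(x)\,\#\{i:x_i\ne z_i\}\le n\,\pi(S).$$

Comparing this with (5.2), we obtain

$$\frac n2\,\pi(S)\le\frac4h\sum\pi(y),$$

where the sum runs over neighbouring pairs $y\in S$, $x\in X\setminus S$. The values of $\pi$ at neighbours in $X$ differ by a factor of at most $2$. Any two values of $\hat\pi/\pi$ differ by a factor of at most $\exp(12n\eta)$. Hence

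$$\sum_{y\in S,\ x\in X\setminus S}q_{xy}\ge\gamma\,\hat\pi(S),\qquad \gamma=\frac h{64}\exp(-12n\eta). \tag{5.3}$$

Let $f$ vanish outside $\Omega$. Apply (5.3) to the superlevel sets of $f^2$, and then use the Cauchy–Schwarz inequality, as in the Cheeger estimate of [11]. With sums over unordered edges,

$$\gamma\sum_x f^2\hat\pi\le\sum q_{xy}|f(x)^2-f(y)^2|\le\Big(\sum q_{xy}(f(x)-f(y))^2\Big)^{1/2}\Big(\sum_x f^2\hat\pi\Big)^{1/2}.$$

The walk stays in place with probability at least $1/2$, so its transition operator restricted to $\Omega$ is positive semidefinite in $L^2(\hat\pi)$. By the last inequality, its norm is at most $1-\gamma^2$. The probability of remaining in $\Omega$ for $t$ steps is thus at most

$$(1-\gamma^2)^t\big(\hat\pi(\Omega)/\hat\pi(0)\big)^{1/2}.$$

Since $\hat\pi(\Omega)/\hat\pi(0)\le(5/h)^n(3+12K\sqrt n)^{4n}$, it suffices to make $C\gamma^{-2}n\ln(nK)$ steps. ∎

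**Theorem 5.1.** *Assume (4.1), and let $U_0$ be the ball $\{\|u\|\le2\}$ in $\mathbb R^n$, $n\ge2$. Denote the quantity (1.6) by $\mathcal E$. There are constants $c,C>0$, depending only on $r,p,\mu,\lambda,G$, such that:*

*a) $E(\delta,n,N)\ge c\,\mathcal E$ for every $N\ge2$;*

*b) $E(\delta,n,N)\le C\,\mathcal E$ for every $N\ge(n/\delta)^C$.*

**Proof:** a) Put

$$\tau_0^2=\min\Big\{1,\frac{2\ln(4N)}{n-1}\Big\},\qquad e=c\,\mathcal E,\qquad \tau^2=\max\{\tau_0^2,e\}.$$

For small $c$ we have $e\le1/64$, so $e\le\tau/8$. Also $\tau_0^{-2}\asymp1+n/\ln N$, so the bound in Lemma 5.1 b) is at most $\delta$. Give the problems of that lemma the data (3.3).

Run the method on $J_0',P_0'$, and choose $w$ independently and uniformly on the sphere. For fixed $x$, the spherical cap estimate [3] states that

$$\Pr\{|\langle x,w\rangle|>\tau\|x\|\}\le2\exp(-(n-1)\tau^2/2).$$

For $\tau=1$ this probability is zero. So, with probability at least $1/2$, all evaluation points lie in the cone. On this event the runs for $w$ and $-w$ coincide, and their errors add up to at least $e/4$. The expected error, averaged over $w$, is therefore at least $e/16$.

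b) Theorem 2.1 with $\nu=e_\delta^2$ gives the error $C\delta^{1/(2\kappa-1)}$, using a number of evaluations polynomial in $1/\delta$.

For the second term of (1.6), it suffices to obtain the error $C(\delta/\eta)^{1/(2\kappa-2)}$ with $(n/\delta)^C\exp(24n\eta)$ evaluations, for each $0<\eta\le1/2$. Indeed, we can then choose $\eta=\min\{1/2,\ \ln N/(48n)\}$.

Define $d$ by $\eta d^{\kappa-1}=18\delta$. If $d>1$, the output $0$ is accurate enough. Otherwise $\delta\le d\le1$, and we take $T$ from (4.2). We estimate $T$, up to an additive constant, as follows:

- If $\lambda=0$, subtract $J_*$ from $T$ and apply Lemma 5.2 to $J-J_*$.
- If $\lambda>0$, subtract $J(0)$ from $T$ and apply Lemma 5.2 to $P$, whose zero set contains $U_*$. Estimate $J(u)-J(0)$ within $4\delta$ by a Riemann sum. Here $4\delta\le4A\delta d$, because $\kappa\ge r+1$.

In both cases we can compute a function $\hat T$ with

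$$|\hat T(u)-T(u)|\le18\,d^{r-\kappa}\delta\,(\rho(u,U_*)+d)=\eta\,d^r\big(1+\rho(u,U_*)/d\big). \tag{5.4}$$

We extend $T$ beyond the ball. Choose $C_2>12(C_1+2)$ so large that $M=C_2d^{r-\kappa}$ bounds $|T|$ and $\|T'\|$ on $U_0$. Let $W(u)=M(\|u\|^2-2)$. Put $f=\max\{T,W\}$ on $U_0$ and $f=W$ outside. Since $W>T$ near the boundary, $f$ is convex. Also $f(u_*)=T(u_*)$. Define $\hat f$ from $\hat T$ in the same way.

Some multiple $a\in[-2M,M]$ of $d^r$ satisfies

$$C_1+1\le(T(u_*)-a)/d^r<C_1+2.$$

For this $a$ put $V=(f-a)/d^r$ and $\hat V=(\hat f-a)/d^r$. Then $V\ge C_2$ outside $U_0$, and (4.3) gives

$$V(u)\ge1+\frac{\rho(u,U_*)}d+\frac{\|u-u_*\|^2}{2d},\qquad u\in U_0. \tag{5.5}$$

By (5.4) and (5.5), $|\hat V-V|\le\eta V$. So Lemma 5.3 applies with $K=4M\sqrt n/(d^r\delta)$.

The right value of $a$ is unknown, so we run the walk for every multiple of $d^r$ in $[-2M,M]$. In each run we replace $\hat V$ by $\max\{\hat V,1/2\}$, which changes nothing for the right $a$. Among all visited points we select one with the least $\hat f$, and return its projection on $U_0$. The total number of evaluations is at most $(n/\delta)^C\exp(24n\eta)$.

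With probability at least $1-\delta$, some visited point has $V\le4V(u_*)$. The selected point then has $V\le12V(u_*)<C_2$. Hence it lies in $U_0$, and by (5.5) it is within $\sqrt{2C_2d}$ of $u_*$. The expected error is at most

$$\sqrt{2C_2d}+3\delta\le C(\delta/\eta)^{1/(2\kappa-2)}.\qquad∎$$

The two terms in (1.6) meet when $n/\ln N\asymp\delta^{-1/(2\kappa-1)}$. Take, for instance, quadratic growth with $\lambda=0$. In a fixed dimension, polynomially many evaluations give the order $\delta^{1/2}$, which improves on the order $\delta^{1/3}$ of Theorem 2.1. In dimension $n\ge\delta^{-1/3}\ln N$, no method improves on $\delta^{1/3}$ by more than a constant factor.

## 6. STOPPING RULE

We return to the general setting of Section 2. The parameters of Theorem 2.1 depend on $\psi$ and $R$. The balancing principle of Lepskii [12] removes this dependence at the cost of an absolute factor.

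Fix a smallest accuracy of interest $x_{\min}\in(0,D]$, and let $x_k=2^{-k}D$. For $k=0,1,\dots$ let $v_k$ be the output of (2.3), (2.4) with

$$A=\frac1p\Phi'(\delta x_k/p),\qquad \alpha=\omega(x_k)/x_k^2,\qquad \nu=x_k^2.$$

Return $v_k$ for the first $k$ such that

$$x_{k+1}<x_{\min}\quad\text{or}\quad \|v_{k+1}-v_j\|>2x_{k+1}+2x_j\ \text{ for some } j\le k. \tag{6.1}$$

This is a finite method. It uses $\delta$, $p$ and $\varphi$, but neither $\psi$ nor $R$.

**Theorem 6.1.** *Let (1.2) hold. For every $\psi$ and $R$ such that the problem belongs to $\mathcal K^+$ with the given $\varphi$, the rule (6.1) returns a point with*

$$\|v_k-u_*\|\le10\max\{e_\delta,x_{\min}\}.$$

**Proof:** Let $x=x_j\ge e_\delta$ and $\alpha=\omega(x)/x^2$. Then $\psi(x^2/R)\ge\alpha x^2$, so convexity gives $\psi(d)\ge\alpha Rd$ for $d\ge x^2/R$. Consequently $b\le\alpha x^2$ in Lemma 2.2, and (2.5) yields $\|v_j-u_*\|\le2x_j$.

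Put $\bar e=\max\{e_\delta,x_{\min}\}$. If $\bar e>D$, there is nothing to prove. Otherwise let $j$ be the last index with $x_j\ge\bar e$. By the estimate above, (6.1) cannot hold for $k<j$. If the rule stops at $k=j$, the error is at most $2x_j$. If it stops at $k>j$, then

$$\|v_k-u_*\|\le2x_k+4x_j\le5x_j<10\bar e.\qquad∎$$

Two questions remain open. Theorem 5.1 does not determine the error for budgets below its polynomial threshold. Also, we have counted only gradient evaluations, so the least number of linear minimizations needed to approach $e_\delta$ is not determined here.
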